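# Exact Sampling with Markov Chains that Need Not Coalesce

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling from the past turns independent random maps of a finite set into an exact sample from the stationary distribution $\pi$ of the associated Markov chain. It requires the maps to coalesce, and Propp and Wilson's bound on the number of maps in terms of the mixing time requires them to be monotone. We remove both hypotheses by averaging each map with the identity. The resulting procedure sees only the maps, needs no bound on the mixing time, and is exact for every irreducible chain. On $n$ states its expected number of maps is at most twice that of coupling from the past, is $O(T_{\rm mix}\log n)$, and is $O(\alpha^{-1}\log\log(3/\pi_*))$. Here $\alpha$ is the log-Sobolev constant and $\pi_*=\min_x\pi(x)$. For samplers that learn about the chain only from the maps, the last two bounds are optimal in the worst case, and we show that the same is true of Propp and Wilson's bound for monotone maps. Our bounds count maps; the procedure spends $O(n^2)$ arithmetic operations on each.

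## 1. Introduction

A Markov chain is often given by a rule $x\mapsto\phi(x,U)$ with a random input $U$. Each input determines a map from the state space to itself. The rule may be known when the law of the input is not, as happens when a model of a queue or an inventory is driven by observed data. One then wants to know how many inputs it takes to produce a sample whose distribution is exactly the stationary one.

Propp and Wilson [18] answered this question for maps that coalesce. They compose the maps backward in time until the composition is constant, and show that the constant has distribution $\pi$ (their Theorems 1 and 2). Suppose in addition that the maps preserve a partial order with top and bottom elements and with longest chain of length $l$. Then the expected number of maps is at most $2T_{\rm mix}(1+\ln l)$ (their Theorem 5 and Lemma 7). Without monotonicity, rapid mixing gives no bound on the coalescence time. Random permutations, for instance, can mix in one step and never coalesce. Grimmett and Holmes [12] study this kind of failure.

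Two kinds of remedy are known. The first discards the coupling and works with single transitions of an unknown chain [3], [16], [1]. The best general bound of this kind is due to Wilson [21], [19], whose cycle-popping algorithm uses a number of transitions of the order of the mean hitting time. These transitions must be independent. Since the values of one map can be arbitrarily dependent, the algorithm has to spend a map on each transition. It therefore uses at least $n-1$ maps, and sometimes order $nT_{\rm mix}$.

The second kind of remedy assumes more knowledge. Fill's algorithm [10] needs the time-reversed chain. Lee, Doucet and Łatuszyński [15] need a known lower bound on the probability of moving to a given state. Göbel, Liu, Manurangsi and Pappik [11] use $O(T_{\rm mix}\log(n/\pi_*))$ steps, but need a bound on $T_{\rm mix}$ and the transition probabilities themselves.

In section 2 we give a procedure, *averaging from the past*, that needs neither coalescence nor extra knowledge. It is exact whenever the maps are independent and identically distributed and the chain is irreducible. Let $T$ be the number of maps it uses. Let $T_r$ be the number of maps that must be composed before the image has at most $r$ elements, so that $T_1$ is the coalescence time and $T_n=0$. We prove that

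$$E[T]\le 2E[T_1],\tag{A}$$

$$E[T]=O\big(E[T_r]+T_{\rm mix}\ln r\big)\quad\text{for every } r\ge2,\tag{B}$$

$$E[T]\le 90\,\alpha^{-1}\big\lceil\log_2(1+\ln(1/\pi_*))\big\rceil .\tag{C}$$

By (A), the bounds of [18] carry over up to a factor of two. Taking $r=n$ in (B) gives $O(T_{\rm mix}\ln n)$ for every coupling. The right side of (C) is, up to a constant, the usual log-Sobolev bound on the mixing time [8]. Thus whenever that bound is sharp, the procedure uses $O(T_{\rm mix})$ maps, however the chain has been coupled.

Section 3 gives examples, and section 4 proves (B) and (C). There we also show that no sampler relying only on the maps can improve on the order $T_{\rm mix}\ln n$ in general, or on the order $T_{\rm mix}\ln l$ for monotone maps. Finally, a variant of the procedure comes within a factor $O(\ln n)$ of the best such sampler on every individual law of maps.

The quantity improved is the number of maps, that is, the distance one must look into the past. The procedure stores an $n\times n$ matrix, so on exponentially large state spaces our results bound the data needed and do not give fast programs. We also claim no gain over cycle popping when the values of a map are independent and are paid for one at a time.

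## 2. General Theory

### 2.1. Averaging from the past

Let $S$ be a set of $n\ge2$ states. Successive calls to *RandomMap*() return independent maps $f_1,f_2,\ldots$ from $S$ to itself, with a common unknown law $\nu$. We think of $f_t$ as acting from time $-t$ to time $-t+1$. Our only assumption is that the matrix $P(x,y)=\Pr[f_1(x)=y]$ is irreducible. Its stationary distribution is $\pi$.

Identify a map with its zero-one stochastic matrix, and define
$$H_t=\tfrac12(I+f_t),\qquad M_t=H_tH_{t-1}\cdots H_1 .$$
We call the $H_t$ *factors*. Each has mean $Q=(I+P)/2$, and acts on a function $v$ by $H_tv=(v+v\circ f_t)/2$. Expanding the product shows that $M_t$ is the average of the compositions of all $2^t$ subsequences of the first $t$ maps.

The *defect* of a stochastic matrix $M$ is
$$\delta(M)=1-\sum_y\min_xM(x,y).$$
It is a convex function of $M$. A constant map has defect 0, and any other map has defect 1. For every probability vector $\rho$,
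$$\delta(M)=\sum_y\max_x\big(\rho(y)-M(x,y)\big).\tag{1}$$

The defect also satisfies $\delta(AB)\le\delta(A)\delta(B)$. To see this, let $a$ and $b$ be the vectors of column minima of $A$ and $B$. Every row of $AB$ dominates $aB+\delta(A)b$, and this vector has mass $1-\delta(A)\delta(B)$.

Put $\mu_t(y)=\min_xM_t(x,y)$. Each row of $M_t$ is an average of two rows of $M_{t-1}$, so $\mu_t(y)$ is nondecreasing in $t$. It is the mass assigned to $y$ regardless of what happened before time $-t$. The procedure hands out this mass as it appears.

> $V\leftarrow$ a uniform random number in $[0,1)$
> $M\leftarrow I$, $\ \mu\leftarrow0$
> **repeat**
> &emsp; $f\leftarrow$ *RandomMap*()
> &emsp; $M(x,\cdot)\leftarrow\frac12\big(M(x,\cdot)+M(f(x),\cdot)\big)$ for all $x$ simultaneously
> &emsp; $\mu_{\rm old}\leftarrow\mu$
> &emsp; $\mu(y)\leftarrow\min_xM(x,y)$ for all $y$
> **until** $\sum_y\mu(y)>V$
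> **return** $y$ with probability proportional to $\mu(y)-\mu_{\rm old}(y)$

Given all the maps, the procedure stops at step $t$ and returns $y$ with probability $\mu_t(y)-\mu_{t-1}(y)$. Hence $\Pr[T>t]=E[\delta(M_t)]$. Disjoint blocks of factors are independent, so this probability is submultiplicative in $t$. It follows that for every $k$,
$$E[T]\le k/\Pr[T\le k].\tag{2}$$

**Theorem 1** *If $P$ is irreducible, averaging from the past halts almost surely, and its output $Y$ has distribution $\pi$.*

**Proof:** Fix a state $y$. For each $x$, irreducibility provides a finite sequence of maps in the support of $\nu$ that carries $x$ to $y$. Concatenate these sequences, and let $k$ be the total length. With positive probability the maps acting from time $-k$ to time 0 form this concatenation. In that case each $x$ reaches $y$ by using its own segment and skipping the others, so $\mu_k(y)>0$. By (2), $E[T]$ is finite.

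For any $t$ and $y$,
$$\Pr[T\le t,\ Y=y]=E[\mu_t(y)]\le E[(\pi M_t)(y)]=(\pi Q^t)(y)=\pi(y).$$
Letting $t\to\infty$ gives $\Pr[Y=y]\le\pi(y)$. Both sides sum to 1 over $y$, so they are equal. $\square$

The second half of this proof applies to any independent random stochastic matrices whose means preserve $\pi$, provided the procedure halts. We use this in subsection 4.4.

### 2.2. Comparison with coalescence

**Theorem 2** $E[T]\le2E[T_1]$.

**Proof:** Toss a fair coin for each map, and compose those among the first $t$ maps whose coins show heads. Averaging this composition over the coins gives $M_t$. By convexity, $E[\delta(M_t)]$ is at most the probability that the composition is not constant.

The selected maps are again independent with law $\nu$, and each takes two tosses on average. So the first $t$ at which the composition is constant has mean $2E[T_1]$. Summing over $t$ proves the claim. $\square$

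The ingredients of the procedure have several precedents. Sampling from a common lower bound on the rows of a kernel is the basis of Murdoch and Green's multigamma coupler [17]. Lower bounds that grow as more of the past is revealed were used by Comets, Fernández and Ferrari [6] for processes with long memory. Averages over subsequences of random group elements go back to Erdős and Rényi [9], and the convergence of products of random stochastic matrices is familiar from the study of consensus [20].

When the maps are transpositions, each column of $M_t$ follows the averaging process, which Aldous and Lanoue [2] analyzed using the spectral gap and the log-Sobolev constant. In our setting an individual map need not preserve $\pi$, and all starting states must be controlled at once. To our knowledge the resulting sampler and its bounds are new.

## 3. Applications

### 3.1. Maps that never coalesce

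If the maps are permutations, coupling from the past runs forever, while (B) and (C) apply unchanged.

Bound (B) also covers partial coalescence. Suppose the state is a pair $(x,c)$. The coordinate $x$ evolves by monotone maps as in [18], and $c$ is a counter modulo $r\ge2$ whose increment depends on $x$ and on the input. States with the same $x$ and different counters never merge.

However, the image has $r$ elements as soon as the first coordinate has coalesced. The bound of [18], applied to the lazy version of that coordinate, gives $E[T_r]=O(T_{\rm mix}(1+\ln l))$. If the joint chain is irreducible, $O(T_{\rm mix}\ln(lr))$ maps therefore suffice on average.

### 3.2. Spin systems

Consider the heat bath algorithm on $d$ sites, with a uniformly random site updated at each step. Fix the maximum degree $\Delta$ and the parameters of the model. It is known that $\alpha^{-1}=O(d)$ for the hard-core model below the uniqueness threshold [5], and for proper $q$-colorings with $q>11\Delta/6$ [4]. Neither model is attractive in general.

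In both models $\ln(1/\pi_*)=O(d)$. By (C), an expected $O(d\log d)$ updates determine an exact sample, however the updates of different configurations are coupled.

This order is optimal. By Lemma 7 below, a sampler that is exact for all laws of maps must see an update at every site, and that takes at least $d\ln d$ updates on average. In particular, (C) is sharp up to its constant.

## 4. Running Time

Norms $\|\cdot\|_q$ and variances of functions are taken with respect to $\pi$, and $\pi(v)$ denotes the mean of $v$. For distributions, $\|\cdot\|$ denotes total variation distance.

### 4.1. Bounds from the mixing time

Let $\bar d(k)=\max_{x,x'}\|Q^k(x,\cdot)-Q^k(x',\cdot)\|$, and let $T_{\rm mix}$ be the least $k$ with $\bar d(k)\le1/e$. Since $Q^k$ is a binomial mixture of powers of $P$, this is at most a constant times the mixing time of $P$. It is finite even when $P$ is periodic.

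Let $R$ be the least constant such that
$$\sum_{s\ge0}\operatorname{Var}(Q^sv)\le R\operatorname{Var}(v)\quad\text{for all }v.$$
For reversible chains, $R$ is at most the relaxation time of $Q$.

A random factor acts like $Q$ and then adds noise. The next lemma rests on the fact that the noise restores at most half of the variance that $Q$ removes.

**Lemma 3** *We have $R\le7T_{\rm mix}$. If $K$ is a product of $k$ independent factors, then for every function $v$,*
$$E[\operatorname{Var}(Kv)]\le2e^{-k/(2R)}\operatorname{Var}(v).$$

**Proof:** Suppose $\pi(v)=0$. Then $Q^sv(x)=\sum_z(Q^s(x,z)-\pi(z))v(z)$, and Cauchy–Schwarz gives
$$(Q^sv(x))^2\le2\bar d(s)\sum_z\big(Q^s(x,z)+\pi(z)\big)v(z)^2 .$$
Averaging over $x$ gives $\operatorname{Var}(Q^sv)\le4\bar d(s)\operatorname{Var}(v)$. Since $\bar d$ is submultiplicative, $R\le4T_{\rm mix}/(1-1/e)\le7T_{\rm mix}$.

Now define the quadratic form
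$$\Psi(v)=\operatorname{Var}(v)+\frac1R\sum_{s\ge0}\operatorname{Var}(Q^sv),$$
which lies between $\operatorname{Var}(v)$ and $2\operatorname{Var}(v)$. With $D=\|v\|_2^2-\|Qv\|_2^2$, we have
$$\Psi(Qv)=\Psi(v)-D-\operatorname{Var}(v)/R .$$

For a factor $H=(I+f)/2$, write $Hv=Qv+\xi$. The noise $\xi=(v\circ f-Pv)/2$ has expectation zero at every state. Because $\|Qv\|_2^2\le\frac12(\|v\|_2^2+\|Pv\|_2^2)$,
$$E\|\xi\|_2^2=\tfrac14\big(\|v\|_2^2-\|Pv\|_2^2\big)\le D/2 .$$
Hence $E[\Psi(\xi)]\le D$, and
$$E[\Psi(Hv)]=\Psi(Qv)+E[\Psi(\xi)]\le\Big(1-\frac1{2R}\Big)\Psi(v).$$
Iterating this $k$ times proves the lemma. $\square$

The following is the counterpart, for arbitrary maps, of Theorem 5 of [18].

**Theorem 4** *For all $k,s\ge0$,*
$$\bar d(k+s)\le\Pr[T>k+s]\le n\,\bar d(s)+n^{3/2}e^{-k/(4R)}.$$
*Moreover $E[T]=O(E[T_r]+T_{\rm mix}\ln r)$ for every $r\ge2$, with an absolute constant.*

**Proof:** Every row of $Q^t=E[M_t]$ dominates $E[\mu_t]$, whose mass is $\Pr[T\le t]$. This gives the first inequality.

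For the upper bounds, fix two maps $G$ and $G'$, each taking at most $r$ values. Let $K$ and $B$ be independent products of $k$ and $s$ factors respectively. Put
$$N=KG',\qquad\rho=\pi N,\qquad w(z)=\|N(z,\cdot)-\rho\| .$$
The nonzero columns of $G'$ are the indicators of a partition of $S$ into at most $r$ parts, so their variances sum to at most 1. Lemma 3 and Cauchy–Schwarz give
$$E[\pi(w)]\le\tfrac12\sum_yE\sqrt{\operatorname{Var}N(\cdot,y)}\le\sqrt r\,e^{-k/(4R)}.$$

The rows of $GBN$ are the rows of $BN$ indexed by the image of $G$. By (1),
$$\delta(GBN)\le\sum_{x\in\operatorname{im}G}\|(BN)(x,\cdot)-\rho\|\le\sum_{x\in\operatorname{im}G}(Bw)(x).$$
The matrix $B$ is independent of $w$ and has mean $Q^s$. Since $0\le w\le1$, we have $Q^sw\le\pi(w)+\bar d(s)$. Therefore
$$E[\delta(GBKG')]\le r\,\bar d(s)+r^{3/2}e^{-k/(4R)}.\tag{3}$$
Taking $r=n$ and $G=G'=I$ gives the second inequality.

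For the last assertion, assume $E[T_r]<\infty$ and let $u=\lceil16E[T_r]\rceil$. Split $M_{u+s+k+u}$ into four blocks of the indicated lengths. As in the proof of Theorem 2, the two outer blocks are averages, over coin tosses, of compositions $G$ and $G'$. By Markov's inequality, each of these takes more than $r$ values with probability at most $1/8$.

Convexity now bounds $\Pr[T>2u+s+k]$ by $1/4$ plus the right side of (3). That side is at most $1/4$ for suitable $s,k=O(T_{\rm mix}\ln r)$, and (2) completes the proof. $\square$

For random walk on a regular expander, the displayed inequality and (2) give $E[T]=O(\log n)$ under any coupling.

### 4.2. Bounds from log-Sobolev inequalities

The factor $\ln n$ above comes from sums over rows and columns. We avoid it by following each column through a range of norms, from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. For deterministic semigroups this is the method of Gross [13] and of Davies and Simon [7]. We show that it works in expectation for random factors.

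Put
$$\mathcal E(g)=\tfrac12\sum_{x,y}\pi(x)P(x,y)\big(g(x)-g(y)\big)^2 .$$
For $h\ge0$, let $A(h)$ be the least $A\ge0$ such that
$$\pi(g^2\ln g^2)\le A\,\mathcal E(g)+h\quad\text{whenever }\|g\|_2=1.$$
The log-Sobolev constant is $\alpha=1/A(0)$, which is positive by irreducibility.

The function $A$ is nonincreasing and vanishes for $h\ge\ln(1/\pi_*)$. Taking $g$ supported on a least likely state shows that $A(0)\ge\ln(1/\pi_*)$. We will also use the standard inequality [8, Lemma 3.1]
$$\operatorname{Var}(v)\le\tfrac12A(0)\,\mathcal E(v).\tag{4}$$

**Lemma 5** *Let $v\ge0$, $h\ge0$ and $0<\sigma<\sigma+\eta<1$. If $\eta A(h)\le\sigma(1-\sigma)/4$, then a random factor $H$ satisfies*
$$E\|Hv\|_{1/\sigma}\le e^{\eta h}\|v\|_{1/(\sigma+\eta)}.$$
*If $A(h)=0$, the same bound holds for $\|v\|_{1/\sigma}$ itself.*

**Proof:** Put $q=1/\sigma$. We claim that for $a,b\ge0$,
$$\Big(\frac{a+b}2\Big)^q\le\frac{a^q+b^q}2-\frac{1-\sigma}8\big(a^{q/2}-b^{q/2}\big)^2.\tag{5}$$
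For $q\ge2$, the left side is at most $\big((a^{q/2}+b^{q/2})/2\big)^2$, which gives (5) with coefficient $1/4$.

For $1<q<2$, suppose $a<b$. On $(a,b)$ the second derivative of $z^q$ is at least $(q-1)b^{q-2}$. So the mean of $a^q$ and $b^q$ exceeds the left side by at least $(q-1)b^{q-2}(b-a)^2/8$. Also $b^{q/2}-a^{q/2}\le b^{q/2-1}(b-a)$ and $q-1\ge1-\sigma$. This proves (5).

We may assume $v\ne0$. Let $g=v^{q/2}/\|v^{q/2}\|_2$. Apply (5) with $a=v(X)$ and $b=v(f(X))$, where $X$ has law $\pi$ and is independent of $f$. Since $f(X)$ also has law $\pi$,
$$E\|Hv\|_q^q\le\|v\|_q^q\Big(1-\frac{1-\sigma}4\mathcal E(g)\Big).$$
By Jensen's inequality,
$$E\|Hv\|_q\le\|v\|_q\exp\Big(-\frac{\sigma(1-\sigma)}4\mathcal E(g)\Big).\tag{6}$$

By Hölder's inequality, $\ln\|v\|_{1/\sigma}$ is convex in $\sigma$. Its derivative is $-\pi(g^2\ln g^2)$. Hence
$$\|v\|_q\le\|v\|_{1/(\sigma+\eta)}\,e^{\eta\pi(g^2\ln g^2)}\le\|v\|_{1/(\sigma+\eta)}\,e^{\eta A(h)\mathcal E(g)+\eta h}.$$
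This proves the second assertion. Combined with (6), it proves the first. $\square$

**Theorem 6** *Let $T_{\rm LS}=\sum_{j\ge0}A(2^j-1)$. Then $E[T]\le90\,T_{\rm LS}$. In particular, (C) holds.*

**Proof:** Put $h_m=2^{m/2}$ and $L=\sum_{m\ge1}\lceil8A(h_m)\rceil$. By monotonicity, $\sum_mA(h_m)\le2T_{\rm LS}$. A term is nonzero only if $h_m<\ln(1/\pi_*)\le A(0)$, so at most $2A(0)$ terms are nonzero. Hence $L\le18T_{\rm LS}$.

We first show that a product $K$ of $L$ independent factors satisfies, for all $v\ge0$,
$$E\|Kv\|_\infty\le4\|v\|_2\qquad\text{and}\qquad E\|Kv\|_2\le4\|v\|_1.\tag{7}$$

For the first bound, let $\sigma$ descend from $1/2$ to 0 through the intervals $[2^{-m-1},2^{-m}]$, $m\ge1$. On the $m$th interval, $\sigma(1-\sigma)\ge2^{-m-2}$. If $A(h_m)>0$, divide this interval into $\lceil8A(h_m)\rceil$ equal parts. Lemma 5, with $h=h_m$, crosses each part using one factor. If $A(h_m)=0$, it crosses the whole interval using none.

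The norm $\|\cdot\|_{1/\sigma}$ is continuous on $0\le\sigma\le1$, and the accumulated multiplier is
$$\exp\Big(\sum_{m\ge1}2^{-m-1}h_m\Big)<e^{1.21}<4.$$
This gives the first bound. The second follows in the same way, with $\sigma$ descending from 1 to $1/2$ through the intervals $[1-2^{-m},1-2^{-m-1}]$.

Next, for any $v$, a direct computation and (4) give
$$E[\operatorname{Var}(Hv)]\le E\|Hv-\pi(v)\|_2^2=\operatorname{Var}(v)-\tfrac12\mathcal E(v)\le\Big(1-\frac1{A(0)}\Big)\operatorname{Var}(v).$$
So $k=\lceil7A(0)\rceil$ factors multiply the expected standard deviation by at most $e^{-7/2}<1/32$.

Let $v_y$ be column $y$ of $M_{L+k}$, and let $\rho(y)=\pi(v_y)$, so that $\rho$ is a probability vector. Column $y$ of $M_0$ has $1$-norm $\pi(y)$. The second bound in (7), followed by the variance estimate, gives
$$E\|v_y-\rho(y)\|_2\le\pi(y)/8.$$
Apply the first bound in (7) to $|v_y-\rho(y)|$, using the next $L$ factors. This yields
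$$E\max_x|M_{2L+k}(x,y)-\rho(y)|\le\pi(y)/2 .$$

Summing over $y$ and using (1), we obtain $\Pr[T>2L+k]\le1/2$. By (2), and since $T_{\rm LS}\ge\ln2$,
$$E[T]\le4L+2k\le86T_{\rm LS}+2\le90T_{\rm LS}.$$
Finally, $T_{\rm LS}$ has at most $\lceil\log_2(1+\ln(1/\pi_*))\rceil$ nonzero terms, each at most $1/\alpha$. This gives (C). $\square$

For reversible chains the bound can be stated in terms of a mixing time. Let $\tau_2$ be the first time at which the continuous-time chain, from every starting state, has density within $1/e$ of 1 in $\|\cdot\|_2$. Diaconis and Saloff-Coste [8, Corollary 3.11] show that $1/\alpha\le2\tau_2$. So for every coupling of a reversible chain,
$$E[T]=O\big(\tau_2\log\log(3/\pi_*)\big).$$
On $d$ spins with $\ln(1/\pi_*)=O(d)$, the overhead is $O(\log d)$, as it is in [18] for attractive systems. We do not know whether this overhead is necessary. Theorem 8(i) shows that $\tau_2$ cannot be replaced by $T_{\rm mix}$.

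The sum $T_{\rm LS}$ can be smaller than (C) suggests. For simple random walk on an $n$-cycle and $\|g\|_2=1$, summing the increments of $g^2$ around the cycle gives $\max g^2\le1+3n\sqrt{\mathcal E(g)}$. Since $\pi(g^2\ln g^2)\le\ln\max g^2$, it follows that $A(h)\le9n^2h/(e^h-1)^2$ for $h\ge1$. Also $A(0)=O(n^2)$ [8]. Thus $E[T]=O(n^2)$, even when the maps are rotations.

### 4.3. Lower bounds

Let $\mathcal F$ be the set of all maps of $S$, or the set of all maps preserving a given partial order. A *sampler for $\mathcal F$* is a randomized algorithm that is not told $\nu$ and may call *RandomMap*(). For every law $\nu$ on $\mathcal F$ with irreducible transition matrix, it must halt almost surely with a stationary sample. It may use unlimited computation.

The next lemma compares orders of vanishing. This argument is familiar from Bernoulli factories [14], and was recently used in [22] for sampling from powers of a distribution.

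**Lemma 7** *The following holds almost surely for any sampler for $\mathcal F$. If it returns $y$ after receiving exactly $k$ maps other than the identity, then every state is carried to $y$ by a composition of at most $k$ of these maps, with repetitions allowed.*

**Proof:** There are countably many transcripts, where a transcript lists the maps received and the output. Fix one of positive probability, with non-identity maps $g_1,\ldots,g_k$ and output $y$. Under any law, its probability is a fixed positive constant times the product of the probabilities of the maps received.

Suppose the conclusion fails for a state $x$. For small $\varepsilon$, consider the law that chooses:

- the identity with probability $1/2$;
- each $g_i$ with probability $\varepsilon$;
- a draw from $\nu$ with probability $\varepsilon^{k+1}$;
- the constant map to $x$ with the remaining probability, which is at least $1/3$.

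This is a law on $\mathcal F$ with irreducible transition matrix. Under it the transcript has probability at least $c\,\varepsilon^k$, where $c>0$ does not depend on $\varepsilon$.

Now follow the stationary chain back to the last choice of the fourth kind. For the present state to be $y$, the later choices must include one of the third kind or at least $k+1$ of the second. So $y$ has stationary probability at most $3\varepsilon^{k+1}+(3k\varepsilon)^{k+1}$. For small $\varepsilon$, the sampler returns $y$ too often. $\square$

**Theorem 8** *Let $t\ge1$ be an integer and let $S=\{0,1\}^d$.*

*(i) There is a law with $T_{\rm mix}\le2t$ on which every sampler for all maps makes at least $t\log_2n$ calls on average.*

*(ii) For large $d$, there is a law on coordinatewise monotone maps, with $T_{\rm mix}\le3t$, on which every sampler for monotone maps makes $\Omega(t\ln d)$ calls on average.*

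The longest chain in $\{0,1\}^d$ has $d+1$ elements, so (ii) matches the bound of [18].

**Proof:** In both constructions a call is *active* with probability $1/t$, and otherwise returns the identity. By Wald's identity, the expected number of calls is $t$ times the expected number of active calls.

(i) An active call returns translation by a uniform element of $\mathbb Z_2^d$. Then $\bar d(k)=(1-1/(2t))^k$, so $T_{\rm mix}\le2t$. By Lemma 7 the translations received must span $\mathbb Z_2^d$. Hence at least $d$ calls are active.

(ii) An active call draws $U$ uniformly from $[0,1]$ and then chooses a rule for each output coordinate independently. With probability $1/4$ the coordinate copies a uniformly chosen input coordinate. Otherwise it is set to a constant, which is 1 with probability $U$. The resulting map is monotone.

Given $U$ and an input $x$ with $|x|$ ones, the output bits are independent with mean $|x|/(4d)+3U/4$. For every $x$ this mean is uniform on an interval of length $3/4$ containing $[1/4,3/4]$. So all transitions have positive probability, and the output distributions share a component of mass $2/3$. It follows that $\bar d(k)\le(1-1/(3t))^k$ and $T_{\rm mix}\le3t$.

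Let $k=\lfloor\frac16\log_2d\rfloor$, and fix a word of length at most $k$ in the first $k$ active maps. Each output coordinate of this word is either constant or a copy of an input coordinate. We show that many different input coordinates are copied.

Start at an unmarked index in $\{1,\ldots,d\}$ and trace it backward through the word, marking each index visited. Declare failure if a rule is constant or leads to a marked index. Make $\lfloor d/(2k+2)\rfloor$ such attempts in turn, so that at most $d/2$ indices are ever marked.

Each step examines a rule that has not been examined before, even if the word repeats a map. It therefore succeeds with conditional probability at least $1/8$. So each attempt succeeds with conditional probability at least $8^{-k}\ge d^{-1/2}$, and successful attempts end at distinct input coordinates. By the Chernoff bound, for large $d$, the word copies fewer than $k^2$ input coordinates with probability at most $\exp(-d^{1/3})$.

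There are at most $(k+1)^k<2^{k^2}$ words. So with probability at least $1/2$, all of them copy at least $k^2$ input coordinates. In that case each word carries at most a fraction $2^{-k^2}$ of the states to any given $y$, and no $y$ can be reached from every state. By Lemma 7 the sampler then needs more than $k$ active calls. Its expected number of calls is at least $tk/2$. $\square$

### 4.4. Optimizing performance

For a nonreversible chain, stopping at a random time can be much faster than waiting for the lazy chain to mix. A small change to the procedure takes advantage of this.

In stage $j=1,2,\ldots$, put $\varepsilon=2^{-j}$ and use $\lceil C\ln n\rceil$ factors $(I+g)/2$, where $C$ is an absolute constant. Each $g$ is the composition of $s$ fresh maps, with $s\ge0$ chosen independently with probability $\varepsilon(1-\varepsilon)^s$. The rules for stopping and for choosing the output are unchanged.

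**Theorem 9** *For a suitable $C$, the staged procedure is a sampler for all maps. If any sampler for all maps makes $c$ calls on average on a law $\nu$, then the staged procedure makes $O(c\ln n)$ calls on average on $\nu$.*

**Proof:** The maps $g$ have transition matrix
$$G_\varepsilon=\varepsilon\sum_{s\ge0}(1-\varepsilon)^sP^s,$$
which is irreducible and preserves $\pi$.

Modify $\nu$ by substituting the constant map to $x$ with probability $\varepsilon$. The new stationary distribution is $G_\varepsilon(x,\cdot)$. Run the given sampler on both laws, with the same randomness, until a substitution occurs. The runs differ with probability at most $\varepsilon c$. Hence $\|G_\varepsilon(x,\cdot)-\pi\|\le\varepsilon c$ for every $x$.

Let $j_0$ be the least $j$ with $2^j\ge8c$. Lemma 7 shows that $c\ge1$, so $2^{j_0}\le16c$. For $j\ge j_0$, any two rows of $(I+G_\varepsilon)/2$ are within distance $5/8$, so the maps $g$ have $T_{\rm mix}\le3$. By Lemma 3 and Theorem 4, we can choose $C$ so that the product of the factors in each such stage has expected defect at most $1/4$.

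The procedure therefore reaches stage $j_0+i$ with probability at most $4^{-i}$. Stage $j$ makes at most $2^j\lceil C\ln n\rceil$ calls on average. Summing over the stages gives $O(c\ln n)$.

The procedure of section 2 supplies a finite $c$ for every irreducible law, so the staged procedure always halts. It is exact by the remark following Theorem 1. $\square$
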